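# Gittins Procedures with Delayed Responses: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

The main theorem of Eick (1985) asserts that, in a delayed response bandit with empty information banks, the optimal arms are those of largest dynamic allocation index and the value is given by Whittle's formula. **The theorem is false as stated, so it cannot be proved at full strength.** Both assertions are shown to fail, with two arms, for every discount factor in $(0,1)$. Both are then given a short proof under an added condition on the priors, which holds when no survival probability exceeds $1/2$. The constant $1/2$ cannot be increased.

## 1. Introduction and Summary

### 1.1. The Delayed Response Bandit

One patient is treated at each time $t=0,1,2,\dots$ with one of $k$ independent arms. Arm $i$ has an unknown survival probability $\theta_i\in[0,1)$ with prior $\mu_i$. Let $X_{ij}$ be the lifetime of the $j$th patient to receive it. Given $\theta_i$, these lifetimes are independent with mass function $(1-\theta_i)\theta_i^x$, $x=0,1,\dots$. Their mean is $m_i=m(\theta_i)$, where $m(\theta)=\theta/(1-\theta)$, and $E m_i$ is assumed finite.

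A lifetime $X$ is revealed gradually: $u$ periods after treatment, only $X\wedge u$ is known. The surviving patients on an arm make up its *information bank*. After $s$ survived periods and $f$ deaths, a prior $\mu$ becomes $(s,f)\mu$, which is proportional to $\theta^s(1-\theta)^f d\mu$. All banks are empty at time 0.

A strategy $\tau$ chooses the arm $I_t$ from the observations available at time $t$. For a discount factor $0<\alpha<1$, its worth is the expected discounted total lifetime,

$$W(\tau)=E\sum_{t\ge0}\alpha^t m_{I_t}=\sum_iE[m_iT_i],\qquad T_i=\sum_{t\ge0}\alpha^t1\{I_t=i\}.$$

Let $V$ be the supremum of $W$, and let $V^{(i)}$ be the supremum subject to $I_0=i$. Arm $i$ is *optimal* when $V^{(i)}=V$.

Write $V(\mu,0;\kappa;\alpha)$ for the value when one arm has prior $\mu$ and the only other arm has known mean $\kappa$. The *dynamic allocation index* $\Lambda(\mu,0;\alpha)$ is the unique $\kappa$ at which both arms are optimal. Using right derivatives, put

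$$\Lambda_i=\Lambda(\mu_i,0;\alpha),\qquad \Psi_i(\kappa)=(1-\alpha)\frac{\partial}{\partial\kappa}V(\mu_i,0;\kappa;\alpha).$$

Theorem 3.1 of Eick (1985) makes two assertions for arbitrary priors:

$$\text{arm } i \text{ is optimal if and only if } \Lambda_i=\max_j\Lambda_j,\tag{1.1}$$

$$V=\frac1{1-\alpha}\int_0^\infty\Big\{1-\prod_{j=1}^k\Psi_j(\kappa)\Big\}\,d\kappa.\tag{1.2}$$

Formula (1.2) is his equation (3.2), with the limit written as an integral.

For immediate responses, (1.1) is due to Gittins and Jones (1974) and (1.2) to Whittle (1980). Short proofs of the index theorem include Weber (1992), El Karoui and Karatzas (1993), and Tsitsiklis (1994). They all require an unselected arm to keep its state. Delays make the arms restless in the sense of Whittle (1988), and Caro and Yoo (2010) study the existence of indices from that viewpoint. Eick (1985, 1988) himself observes that the problem with one known arm is not a stopping problem. That observation is the starting point of the counterexample below. I know of no earlier counterexample with empty banks.

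### 1.2. Summary of Results

Section 2.1 shows that, for arbitrary priors, the indices exist and correctly decide whether a *known* arm is optimal. Theorem 2.3 in Section 2.2 disproves (1.1) and (1.2). Theorem 3.1 proves both when any two distinct support points of each prior sum to at most 1. No result of Eick's is assumed, nor is the classical index theorem.

## 2. The Two-armed Bandit

### 2.1. Dynamic Allocation

Match one arm with a known arm of mean $\kappa$, and drop the subscript. Its gain over the known arm is

$$G(\kappa)=\sup_\tau E[(m-\kappa)T]=V(\mu,0;\kappa;\alpha)-\frac{\kappa}{1-\alpha}.$$

This function is finite, nonnegative and convex, and $\Psi=1+(1-\alpha)G'$ takes values in $[0,1]$. The first lemma recovers Theorem 2.5 of Eick (1985).

**Lemma 2.1.** The index $\Lambda$ exists, $\Lambda\ge Em$, and $G(\kappa)>0$ if and only if $\kappa<\Lambda$.

*Proof.* Let $G^*$ be the same supremum over strategies that begin with the unknown arm. Beginning with the known arm leaves the state unchanged, so $G=\max(G^*,\alpha G)$, and hence $G=\max(G^*,0)$. The advantage of the unknown arm, $G^*-\alpha G$, therefore has the sign of $G^*$.

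Now $G^*$ is a supremum of affine functions with slopes in $[-1/(1-\alpha),-1]$. Selecting the unknown arm forever shows that $G^*(Em)\ge0$. So $G^*$ decreases continuously through a single zero $\Lambda\ge Em$. □

In a bandit with several arms, condition on the parameters and lifetimes of every arm but $i$. By independence, any strategy then becomes a rule for when to select arm $i$, based on that arm's observations alone. So if the bank of arm $i$ is empty, whatever the states of the other arms,

$$E[(m_i-\kappa)T_i]\le G_i(\kappa).\tag{2.1}$$

**Corollary 2.2.** For arbitrary priors and any $k\ge2$, a known arm of mean $\kappa$ is optimal if and only if $\kappa\ge\Lambda_i$ for all $i$.

*Proof.* Selecting it first is worth $\kappa+\alpha V$, so it is optimal exactly when $V=\kappa/(1-\alpha)$. By (2.1),

$$\max_iG_i(\kappa)\le V-\kappa/(1-\alpha)\le\sum_iG_i(\kappa).$$

Apply Lemma 2.1. □

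### 2.2. Two Unknown Arms

Fix $0<a<c<b<1$ such that

$$a+c>1,\qquad \frac{(1-b)c}{b-c}\le\frac{a}{b-a}.\tag{2.2}$$

One choice is $(a,c,b)=(1/2,\,2/3,\,3/4)$. In the next theorem, arm 1 then has mean lifetime 1 or 2, and arm 2 has mean lifetime 0 or 3.

**Theorem 2.3.** Let $0<\alpha<1$, let $\mu_1$ be any prior with support $\{a,c\}$, and let $\mu_2=(1-w)\delta_0+w\delta_b$. For all $w$ in some nonempty open interval,

$$\Lambda_1>\Lambda_2\qquad\text{and}\qquad V^{(1)}<V^{(2)},$$

and $V$ is strictly less than the right side of (1.2).

Two lemmas precede the proof. The first finds the index of arm 2. For $0<w<1$, put

$$M=m(b),\qquad C=1+\frac{\alpha b}{1-\alpha},\qquad \beta=\alpha(1-wb).$$

**Lemma 2.4.** The index $L=\Lambda_2$ is determined by either of the equivalent equations

$$\frac{L}{M-L}=C\,\frac{w}{1-w},\qquad wMC=\frac{(1-\beta)L}{1-\alpha}.\tag{2.3}$$

Furthermore, $\Psi_2\le\beta$ on $[0,L)$.

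*Proof.* Take a strategy for arm 2 against a known arm, whose responses may be ignored. Let $t_1<t_2<\cdots$ be the times at which it selects arm 2 if every lifetime on that arm is 0. Put $D=\sum_j\alpha^{t_j}$, so that $T_2=D$ when $\theta_2=0$.

When $\theta_2=b$, the first positive lifetime comes from time $t_j$ with probability at most $b$. The selections after it contribute at most $\alpha^{t_j+1}/(1-\alpha)$ to $T_2$. Thus $E[T_2\mid\theta_2=b]\le CD$. For $0\le\kappa\le M$, and with $L$ defined by (2.3), this gives

$$E[(m_2-\kappa)T_2]\le D\{wC(M-\kappa)-(1-w)\kappa\}=D\,\frac{1-\beta}{1-\alpha}(L-\kappa).$$

Equality holds, with $D=1$, for the strategy that tries arm 2 at time 0, keeps it forever if that lifetime is positive, and otherwise abandons it. By Lemma 2.1, $\Lambda_2=L$.

Also $G_2(L)=0$, while $G_2(\kappa)\ge(1-\beta)(L-\kappa)/(1-\alpha)$ for $0\le\kappa<L$. By convexity, $G_2'(\kappa)\le-(1-\beta)/(1-\alpha)$ for these $\kappa$. □

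The second lemma says that the index of arm 1 depends on being allowed to leave that arm and return. Define

$$J(\kappa)=\sup_{\sigma\ge1}E\Big[(m_1-\kappa)\sum_{t<\sigma}\alpha^t\Big].$$

Here $\sigma\le\infty$ ranges over stopping times for the censored observations obtained by selecting arm 1 without interruption. Like $G^*$, the function $J$ is continuous.

**Lemma 2.5.** $m(a)<\Lambda_1<m(c)$ and $J(\Lambda_1)<0$.

*Proof.* The bounds follow from $\Lambda_1\ge Em_1>m(a)$ and $G_1^*(m(c))\le Em_1-m(c)<0$. So $Y=m_1-\Lambda_1$ is negative when $\theta_1=a$ and positive when $\theta_1=c$.

Consider the decreasing events

$$H_n=\{X_{11}\ge n,\ X_{12}=\cdots=X_{1n}=0\},\qquad n\ge1.$$

Under uninterrupted selection, $H_n$ specifies the entire history at time $n$. Its likelihood is $\theta\{\theta(1-\theta)\}^{n-1}$. Since $a+c>1$, we have $c(1-c)<a(1-a)$, and so $P(\theta_1=a\mid H_n)\to1$. Fix $n$ so large that

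$$\varepsilon_0=-\alpha^nE\Big[\Big(Y+\frac{\alpha}{1-\alpha}Y^+\Big)1_{H_n}\Big]>0.$$

On the other hand, for each $j$, $P(\theta_1=c\mid H_j,\ X_{11}\ge u)\to1$ as $u\to\infty$. For $j=1,\dots,n$, fix $u_j>j$ so large that

$$\varepsilon_j=\alpha^{u_j}E\big[Y\,1_{H_j}1\{X_{11}\ge u_j\}\big]>0.$$

Now take any $\sigma\ge1$, regarded as a strategy against a known arm of mean $\Lambda_1$. Since each $H_j$ is a single history, one of two cases occurs.

1. $\sigma>n$ throughout $H_n$. Stopping at time $n$ on $H_n$ then increases the gain by at least $\varepsilon_0$.
2. $\sigma=j$ throughout $H_j$ for some $j\le n$. On $H_j$, select arm 1 once more, at time $u_j$, if its first patient is still alive. This increases the gain by $\varepsilon_j$.

In either case the improved strategy has gain at most $G_1(\Lambda_1)=0$. The $\varepsilon_j$ do not depend on $\sigma$, so $J(\Lambda_1)\le-\min_{0\le j\le n}\varepsilon_j<0$. □

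*Proof of Theorem 2.3.* By (2.3), $L$ increases continuously from 0 to $M$ as $w$ goes from 0 to 1. By Lemma 2.5, there is a nonempty open interval of $w$ on which

$$L<\Lambda_1\qquad\text{and}\qquad J(L)<0.$$

Fix such a $w$. For any strategy, let $\sigma\le\infty$ be the first time it selects arm 2. If $\sigma$ is finite, the best continuation from time $\sigma+1$ is as follows.

With probability $wb$, independently of arm 1, the patient on arm 2 is alive. Then $m_2=M>m(c)$, and it is best to select arm 2 forever.

Otherwise the bank of arm 2 is again empty, and the odds on $\theta_2=b$ have been multiplied by $1-b$. Note that $m(\theta)/(M-m(\theta))=(1-b)\theta/(b-\theta)$. By (2.3) and (2.2), the new index $L'$ therefore satisfies

$$\frac{L'}{M-L'}=\frac{(1-b)L}{M-L}\le\frac{(1-b)\,m(c)}{M-m(c)}\le\frac{m(a)}{M-m(a)}.$$

Hence $L'\le m(a)$. Starting afresh from this state, (2.1) bounds the advantage of any continuation over selecting arm 1 forever:

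$$E[(m_2-m_1)T_2]\le E[(m_2-m(a))T_2]\le0.$$

So it is best to select arm 1 forever.

The greatest worth compatible with a given $\sigma$ is thus

$$E\Big[m_1\sum_{t<\sigma}\alpha^t+\alpha^\sigma\Big(wM+\frac{\alpha wbM}{1-\alpha}+\frac{\beta m_1}{1-\alpha}\Big)\Big].$$

The two terms containing $M$ add up to $wMC=(1-\beta)L/(1-\alpha)$. Substituting $\alpha^\sigma=1-(1-\alpha)\sum_{t<\sigma}\alpha^t$ turns the worth into

$$B+(1-\beta)\,E\Big[(m_1-L)\sum_{t<\sigma}\alpha^t\Big],\qquad B=\frac{(1-\beta)L+\beta Em_1}{1-\alpha}.$$

Beginning with arm 2 means $\sigma=0$, and beginning with arm 1 means $\sigma\ge1$. Therefore

$$V^{(2)}=B,\qquad V^{(1)}=B+(1-\beta)J(L)<B.\tag{2.4}$$

This contradicts (1.1).

For (1.2), Lemma 2.4 gives $\Psi_2(\kappa)\le\beta+(1-\beta)1\{\kappa\ge L\}$, so

$$1-\Psi_1\Psi_2\ge\beta(1-\Psi_1)+(1-\beta)\big(1-\Psi_1 1\{\kappa\ge L\}\big).$$

Integrate, using $\int_x^\infty(1-\Psi_1)\,d\kappa=(1-\alpha)G_1(x)$ and $(1-\alpha)G_1(0)=Em_1$. The right side of (1.2) is then at least $B+(1-\beta)G_1(L)$. Since $L<\Lambda_1$, this exceeds $B=V$. □

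*Remark.* The atom at 0 is only a convenience. For parameters in $[0,b]$, the conditional worth of the first $n$ selections is one of finitely many continuous functions of the parameters. The remainder is at most $\alpha^nM/(1-\alpha)$. So $V^{(i)}$ and $G^*$, and hence the indices, are continuous under weak convergence of priors on $[0,b]$. The failure of (1.1) therefore persists for some priors with densities.

## 3. Gittins Procedures

The counterexample uses the inequality $c(1-c)<a(1-a)$: one survival and one death together count against the arm. Excluding this possibility restores both assertions.

### 3.1. The Corrected Theorem

Call a strategy *informed* if it may use each complete lifetime from the period after treatment onward. Every ordinary strategy is also an informed strategy.

**Theorem 3.1.** Suppose that, for each $i$,

$$\theta+\theta'\le1\quad\text{for all distinct }\theta,\theta'\text{ in the support of }\mu_i.\tag{3.1}$$

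Then (1.1) and (1.2) hold for all $k$ and all $0<\alpha<1$. Furthermore, no informed strategy is worth more than $V$.

*Remark.* Condition (3.1) covers all priors on $[0,1/2]$, all known arms, and all priors on a pair $\{0,b\}$. It is sharp in two respects.

- For every $b\in(1/2,1)$, the values $a=1/2$ and $c=1/(3-2b)$ satisfy $a<c<b$ and (2.2). So $[0,1/2]$ cannot be replaced by $[0,b]$.
- If a two-point prior violates (3.1), then (2.2) holds for $b$ near 1. So both assertions fail when that prior is paired with a suitable arm satisfying (3.1).

The proof again needs two lemmas. Condition (3.1) says that $\theta(1-\theta)$ is nondecreasing on the support, and posteriors inherit it. It also keeps the support away from 1, so $m$ is bounded.

Consider a single arm, and let $\mathcal F_n$ be generated by its complete lifetimes $X_1,\dots,X_n$. Its classical index is

$$\Gamma(\mu)=\sup_{N\ge1}\frac{E[mA_N]}{E[A_N]},\qquad A_N=\sum_{n<N}\alpha^n,$$

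where $N\le\infty$ ranges over $(\mathcal F_n)$-stopping times. Put

$$\Gamma_n=\Gamma\big((X_1+\cdots+X_n,\,n)\mu\big),\qquad g_n=\min_{0\le l\le n}\Gamma_l,\qquad N(\kappa)=\inf\{n\ge0:\Gamma_n\le\kappa\}.$$

Thus $n<N(\kappa)$ exactly when $g_n>\kappa$. The next lemma is the new step. Censoring may conceal $\Gamma_n$, but it never conceals the running minimum.

**Lemma 3.2.** Under (3.1), $g_n$ is a function of the censored lifetimes $X_j\wedge(n-j+1)$, $j=1,\dots,n$.

*Proof.* First,

$$\Gamma((s,f)\mu)\ge\Gamma(\mu)\quad\text{when }s\ge f.\tag{3.2}$$

To see this, fix a stopping rule $N$, and let $\nu$ be the probability measure proportional to $E[A_N\mid\theta]\,d\mu$. The ratio defining $\Gamma$ equals $\int m\,d\nu$ under $\mu$. Under $(s,f)\mu$ it equals $\int m\ell\,d\nu/\int\ell\,d\nu$, where $\ell=\theta^{s-f}\{\theta(1-\theta)\}^f$. Both $m$ and $\ell$ are nondecreasing on the support, so their covariance under $\nu$ is nonnegative. This proves (3.2).

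Now use induction, $g_0$ being constant. The censored lifetimes determine $g_{n-1}$, and they show whether $X_j\ge n-j+1$ for some $j\le n$. If there is no such $j$, all $n$ lifetimes are known, and so is $g_n$. If there is one, then $X_j+\cdots+X_n\ge n-j+1$. Applying (3.2) to the posterior given $\mathcal F_{j-1}$ yields $\Gamma_n\ge\Gamma_{j-1}\ge g_{n-1}$, so $g_n=g_{n-1}$. □

The rest is a version of Weber's (1992) argument, in which $g_n$ is the "prevailing charge." Running minima of the index also underlie Mandelbaum (1986) and El Karoui and Karatzas (1993).

**Lemma 3.3.** Let $R_n=E\big[\sum_{l\ge n}\alpha^{l-n}(m-g_l)\,\big|\,\mathcal F_n\big]$. Then $R_n\ge0$, with equality when $g_n=\Gamma_n$.

*Proof.* Let $\phi(\kappa)=\sup_{N\ge0}E[(m-\kappa)A_N]$. In this stopping problem, it is optimal to stop at a posterior exactly when its classical index is at most $\kappa$. With discounting and bounded rewards, a rule that always attains the maximum in the dynamic programming equation is optimal (Blackwell, 1965). So $N(\kappa)$ attains $\phi(\kappa)$.

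The convex Lipschitz function $\phi$ therefore has derivative $-EA_{N(\kappa)}$ almost everywhere. It vanishes for large $\kappa$, so

$$\frac{Em}{1-\alpha}=\phi(0)=\int_0^\infty E\sum_{l\ge0}\alpha^l1\{g_l>\kappa\}\,d\kappa=E\sum_{l\ge0}\alpha^lg_l.$$

Apply this identity to the posterior given $\mathcal F_n$. It shows that $R_n$ would vanish if each $g_l$ were replaced by $\min_{n\le j\le l}\Gamma_j$. That minimum is at least $g_l$, and equals $g_l$ when $g_n=\Gamma_n$. □

*Proof of Theorem 3.1.* Follow any informed strategy. Let $g_i(t)$ and $R_i(t)$ denote $g_n$ and $R_n$ for arm $i$, where $n$ counts its selections before time $t$.

The selected arm satisfies $R_n=E[m-g_n+\alpha R_{n+1}\mid\mathcal F_n]$, and by independence we may also condition on the other arms' past. The other $R_i$ do not change. Since the $R_i$ are bounded and $R_i(0)=0$, telescoping $\alpha^tE\sum_iR_i(t)$ gives

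$$W(\tau)=E\sum_t\alpha^tg_{I_t}(t)-(1-\alpha)\,E\sum_t\alpha^t\sum_{i\ne I_t}R_i(t).\tag{3.3}$$

At most $K(\kappa)=\sum_iN_i(\kappa)$ of the numbers $g_{I_t}(t)$ exceed $\kappa$. Hence

$$(1-\alpha)\sum_t\alpha^t1\{g_{I_t}(t)>\kappa\}\le1-\alpha^{K(\kappa)}.\tag{3.4}$$

Integrate over $\kappa$, and use (3.3), $R_i\ge0$ and independence:

$$W(\tau)\le\frac1{1-\alpha}\int_0^\infty\Big\{1-\prod_iE\alpha^{N_i(\kappa)}\Big\}\,d\kappa.\tag{3.5}$$

Now begin with any arm of largest $\Gamma(\mu_i)$. Keep it until its $g$ falls, then choose an arm of largest $g$, and repeat. This strategy always selects a largest $g$, so (3.4) is an equality. Each unselected arm is either unused or was left just as its $g$ fell, so its $R$ is zero by Lemma 3.3. Thus (3.5) is an equality.

This is an ordinary strategy. If an arm has been selected $n$ times before time $t$, its $j$th patient was treated at least $n-j+1$ periods ago, so its $g$ is known by Lemma 3.2. Consequently $V$ equals the right side of (3.5), and every arm of largest $\Gamma(\mu_i)$ is optimal.

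No other arm is optimal. Suppose $I_0=i$ and $\Gamma(\mu_i)\le\kappa<\max_j\Gamma(\mu_j)$. Then $K(\kappa)\ge1$, and the left side of (3.4) is at most $\alpha(1-\alpha^{K(\kappa)})$. So (3.4) falls short of equality by at least $(1-\alpha)^2$ on a fixed interval of $\kappa$. Hence $V^{(i)}<V$.

Finally, apply what has been proved to arm $i$ and a known arm of mean $x$. The known arm has $\Gamma=x$ and $\alpha^{N(\kappa)}=1\{\kappa\ge x\}$. Both arms are optimal exactly when $x=\Gamma(\mu_i)$, so $\Lambda_i=\Gamma(\mu_i)$. This proves (1.1). Also,

$$(1-\alpha)V(\mu_i,0;x;\alpha)=x+\int_x^\infty\{1-E\alpha^{N_i(\kappa)}\}\,d\kappa.$$

So $\Psi_i(x)=E\alpha^{N_i(x)}$ almost everywhere, and equality in (3.5) is (1.2). □

## 4. Discussion

Eick's proof appeals to the argument of Whittle (1980), and he notes that this argument breaks down when a bank is nonempty. But Whittle verifies the dynamic programming equation at every state that can be reached, and banks that start empty do not stay empty.

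Equation (2.4) shows the consequence. The index of arm 1 includes the benefit of pausing on a known arm while responses accumulate. Arm 2 offers no such benefit, because a single trial of it settles every later selection. The same example disproves Eick's conjecture that Gittins procedures are optimal in all states.

Under (3.1), an optimal informed strategy needs only information that arrives in time, so the delay costs nothing and the classical indices apply. For arbitrary priors, Corollary 2.2 remains valid. Beta priors do not satisfy (3.1), and I have not determined whether (1.1) can fail when every prior is a beta distribution.
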